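# How Small Can a Free Appetizer Be? – Small Circuits, Planted Optima, and Trap Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Droste, Jansen, and Wegener have conjectured that complexity restricted black box optimization admits no No Free Lunch (NFL) theorem, and have called the resulting advantage a free appetizer. Here it is asked how much one is guaranteed to save compared with random search.

First, the uniform distribution on all functions with $n$ input bits, $m$ output bits, and circuit size at most $s$ is considered. Let $n\le S\le n^{O(1)}$ and $2\le m\le S$. For all but an arbitrarily small constant fraction of the bounds $s$ between $S$ and $2S$, a simple explicit heuristic saves at least a fraction $2^{-O(\log^2 n)}$ of the average runtime. For linear size and most pairs $(n,s)$ the bound is inverse polynomial.

Afterwards, arbitrary classes of at most $2^{kn}$ functions with unique optima are considered, $1\le k\le n^{O(1)}$. If such a class has distance at least $d$ from every scenario with a randomly planted optimum, some (possibly inefficient) heuristic saves a fraction $\Omega(d/k^2)$, up to an exponentially small error. The dependence on $k$ is optimal. Finally, for fixed $k\in\mathbb N$ and $0<\eta<1$, the largest black box complexity of classes of at most $2^{(k+1-\eta)n}$ functions whose trap families have size $o(2^n)$ is shown to be $\bigl(\frac12-\frac1{(k+1)(k+2)}+o(1)\bigr)2^n$.

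## 1 Introduction

In black box optimization a search heuristic learns about the function to be maximized only by evaluating it. By the NFL theorem of Wolpert and Macready (1997), no heuristic beats random search on the average of all functions. Droste, Jansen, and Wegener (2000) have extended this to classes closed under permutations. They have also argued that a realistic scenario contains only functions of small complexity, e.g., of small circuit size, and have conjectured that no non-trivial restriction of this kind admits an NFL theorem. Their evidence is a case inspection for tiny search spaces (Droste, Jansen, and Wegener (1999)). As the obstacle to a proof they name the lack of average case results for such classes, even for circuits of linear size.

Later work has mainly asked *whether* an NFL theorem holds. Closure under permutations is necessary if all performance measures are considered at once (Schumacher, Vose, and Whitley (2001); see Igel and Toussaint (2004) for distributions and Streeter (2003) for bounded description length). It need not be necessary for one fixed measure (Griffiths and Orponen (2005)). The result closest to ours is due to Everitt, Lattimore, and Hutter (2014). They show that under the universal distribution heuristics differ in their expected optimization time, although only by a constant factor. There the simplest functions carry constant weight, which has no counterpart under the uniform distribution on a circuit class.

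The mere failure of NFL for a class $F$ guarantees only an average difference of $1/|F|$ evaluations between two heuristics. We therefore ask:

*How much can be saved against random search in a realistic scenario, and what does a realistic scenario look like if almost nothing can be saved?*

Section 2 contains definitions and a tool from learning theory. In Section 3 we prove an inverse quasipolynomial relative saving in the size restricted scenario, for at least two output bits and most polynomial size bounds. In particular, the conjecture holds for these parameters. We know of no earlier lower bound on the advantage over random search in this scenario.

Section 4 treats arbitrary small classes with unique optima. The Almost No Free Lunch (ANFL) theorem of Droste, Jansen, and Wegener (2000) produces hard functions by planting a new optimum into a given function. We prove that planting is essentially the only way for a small class to have no appetizer. We also bound the black box complexity of small classes without large trap families. The haystack dimension of Amin, Kearns, and Syed (2011) determines the query complexity of any class $F$ up to a factor of order $\log|F|$, whereas the questions here concern the leading constant. Section 5 presents simple functions which match the bounds of Section 4.

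## 2 Appetizers and Guessing Trees

Let $A=\{0,1\}^n$ and $N=2^n$, $n\ge2$, and let $B$ be finite and totally ordered. For $f:A\to B$ let $\mathrm{Opt}(f)$ be the set of points of maximal value. The *runtime* of a heuristic is the number of different points evaluated up to and including the first optimal one. Repeated evaluations are skipped, and every point is evaluated eventually. The expected runtime of $H$ on $f$ is denoted by $T(H,f)$. Random search evaluates $A$ in uniformly random order and has the expected runtime
$$w(f)=\frac{N+1}{|\mathrm{Opt}(f)|+1}.$$
For a non-empty class $F$ let $r_F(H)$ and $w(F)$ be the averages of $T(H,f)$ and $w(f)$ over $F$. The *appetizer* of $F$ is
$$G(F)=w(F)-\min_H r_F(H).$$
We write $\log$ for $\log_2$ and $[\cdot]$ for the indicator of a statement.

The values of a function from a small class can be guessed one after another with few errors. To make this precise, a *guessing tree* is a complete $|B|$-ary tree of depth $N$. Each inner node carries a point $x\in A$ and a guess $v\in B$, and is marked *sure* or *unsure*. Its outgoing edges correspond to the possible values at $x$. Every point occurs once on each path, so the leaves are the functions $g:A\to B$. The *error set* $E(g)$ consists of the points of those sure nodes on the path to $g$ whose guess differs from the value of $g$.

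Suppose that each $f\in F$ comes with a set $I(f)\subseteq A$ of ignored points. Let $\gamma(f)$ be the leaf reached by following the guess at points of $I(f)$ and following $f$ elsewhere. Then $\gamma(f)$ agrees with $f$ outside $I(f)$, and
$$E(\gamma(f))\cap I(f)=\emptyset. \tag{1}$$
The tree has *type* $(K,L)$ if $|E(\gamma(f))|\le K$ for all $f\in F$ and no path contains more than $L$ unsure nodes.

The following lemma is the halving algorithm (see Littlestone (1988)) together with the idea of trading mistakes for "don't know" answers (Sayedi, Zadimoghaddam, and Blum (2010)), adapted to ignored points.

**Lemma 1.** *For every $F$ and all sets $I(f)$ there is a guessing tree of type $(\log|F|,0)$. For $0<\theta\le1/2$ there is one of type $\bigl(\ln|F|/\ln(1/\theta),\ \ln|F|/\theta\bigr)$.*

**Proof.** We build the tree from the root. Let $V$ be the set of $f\in F$ whose path to $\gamma(f)$ reaches the current node. For an unused point $x$ consider the functions $f\in V$ with $x\notin I(f)$. Let $v(x)$ be a most frequent value of these functions at $x$ (arbitrary if there are none), and let $e(x)$ be the number of them with another value. If the node gets the point $x$ and the guess $v(x)$, the child for $v(x)$ receives $|V|-e(x)$ functions, and each other child at most $\min\{e(x),|V|/2\}$.

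For the first tree we choose the points arbitrarily and mark all nodes as sure. Each error at least halves $V$, which proves the claim.

For the second tree we choose a point with $e(x)>\theta|V|$ and mark the node as unsure, if such a point exists. Otherwise we choose any point and mark the node as sure. An error leaves at most $\theta|V|$ functions, which gives the bound on $K$. At an unsure node $|V|\ge2$, and every child receives at most $(1-\theta)|V|$ functions. A path with $\ell\ge1$ unsure nodes therefore satisfies $2\le(1-\theta)^{\ell-1}|F|$. Hence $1\le(1-\theta)^\ell|F|\le e^{-\theta\ell}|F|$. □

## 3 A Free Appetizer Theorem for Small Circuits

**Scenario 1 (Size Restricted Scenario).** *The function is drawn uniformly from the class $F_m(n,s)$ of all $f:\{0,1\}^n\to\{0,\dots,2^m-1\}$ whose $m$ binary digits are computed by a circuit with at most $s$ gates. All 16 gates of fan-in two are allowed, and each digit is read from a gate or an input.*

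The distribution is uniform on functions and not on circuits. We do not know what a typical member of this class looks like, nor how long random search takes on average. Our plan is to design a heuristic which loses almost nothing on *any* function and gains on functions of a special shape. A counting argument then shows that these functions have enough weight.

Fix $1\le j<n$ and let $J=2^j$. We write points as $(z,y)$ with $z\in\{0,1\}^j$. The *block* $Q_z$ consists of the points with prefix $z$. A function $f$ is *signposted* if there are $z\ne z'$ such that

- $Q_z$ contains no optimal point,
- $Q_{z'}$ contains at least a fraction $1/J$ of the optimal points, and
- $(z,y)$ maximizes $f$ within $Q_z$ if and only if $(z',y)$ is optimal.

We use two variants of random search.

$H_1$ chooses a pair $z\neq z'$ uniformly at random and runs through $A$ in random order. Whenever it meets a point $(z,y)$ which is strictly better than all earlier points of $Q_z$, it also evaluates $(z',y)$. This resembles Whitley's device of also evaluating complements, which is discussed by Droste, Jansen, and Wegener (2000).

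$H_2$ performs one step of stratified sampling. Its first point is uniform, its second point is uniform outside the block of the first one, and the other points follow in random order.

The heuristic $H_{j,\pi}$ runs $H_1$ with probability $\pi$ and $H_2$ otherwise. The first variant profits from signposted functions on which random search is slow, and the second one from those on which it is fast.

**Lemma 2.** *Let $F^*\subseteq F$ consist of signposted functions, and let $\rho>0$ satisfy*
$$|F^*|\ge\rho|F|\qquad\text{and}\qquad\sum_{f\in F^*}w(f)\ge\rho\sum_{f\in F}w(f).$$
*Let $\pi=\bigl(\rho/(4J^3(n+2))\bigr)^2$. If $\pi\ge1/N$, then*
$$r_F(H_{j,\pi})\le\Bigl(1-\frac{\pi\rho}{4J^3}\Bigr)w(F).$$

**Proof.** Fix $f$ and let $o=|\mathrm{Opt}(f)|$, $\alpha=o/N$, and $w=w(f)$.

We start with $H_1$. The $i$th point of $Q_z$ is strictly better than its predecessors with probability at most $1/i$. Hence the expected number of additional evaluations is at most $1+\ln N\le n+1$.

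Suppose that $f$ is signposted and that a pair witnessing this is chosen, which has probability at least $J^{-2}$. Let $p\ge o/J$ be the number of optimal points in $Q_{z'}$. The first of the $p$ maximizers within $Q_z$ leads to an optimum. So $H_1$ succeeds as soon as its random order reaches one of $o+p$ points. The expected position of the first of them is
$$\frac{N+1}{o+p+1}=w\Bigl(1-\frac p{o+p+1}\Bigr)\le w\Bigl(1-\frac1{2J}\Bigr),$$
since $o+p+1\le(J+2)p\le2Jp$. Altogether,
$$w-T(H_1,f)\ge[f\in F^*]\,\frac w{2J^3}-(n+1). \tag{2}$$

Both $H_2$ and random search have the expected runtime $1+(1-\alpha)+p_2(N-1)/(o+1)$, where $p_2$ is their probability of starting with two non-optimal points. For random search,
$$p_2=(1-\alpha)^2-\frac{\alpha(1-\alpha)}{N-1}.$$
Let $\alpha_z$ be the fraction of $Q_z$ which is optimal, and let $v=J^{-1}\sum_z(\alpha_z-\alpha)^2$. For $H_2$,
$$p_2=\frac1{J(J-1)}\sum_{z\ne z'}(1-\alpha_z)(1-\alpha_{z'})=(1-\alpha)^2-\frac v{J-1}.$$
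Therefore
$$w-T(H_2,f)=\frac{(N-1)v}{(o+1)(J-1)}-\frac{\alpha(1-\alpha)}{o+1}.$$
The subtracted term is at most $1/N$. If $f$ is signposted, some $\alpha_z$ is zero, and so $v\ge\alpha^2/J$. Moreover, $\alpha\ge(o+1)/(2N)$ gives $(N-1)\alpha^2/(o+1)\ge(N^2-1)/(4N^2w)\ge1/(8w)$. Hence
$$w-T(H_2,f)\ge[f\in F^*]\,\frac1{8J^2w}-\frac1N. \tag{3}$$

We combine (2) and (3), using $1/N\le\pi\le1/2$. By the inequality of the arithmetic and geometric means,
$$\frac{\pi w}{4J^3}+\frac1{16J^3w}\ge\frac{\sqrt\pi}{4J^3}.$$
Consequently,
$$w-T(H_{j,\pi},f)\ge[f\in F^*]\Bigl(\frac{\pi w}{4J^3}+\frac{\sqrt\pi}{4J^3}\Bigr)-\pi(n+2).$$
The average of the right-hand side over $F$ is at least
$$\frac{\pi\rho\,w(F)}{4J^3}+\frac{\rho\sqrt\pi}{4J^3}-\pi(n+2),$$
and the last two terms cancel by the choice of $\pi$. □

It remains to find many signposted functions. As in the ANFL theorem, we overwrite one block of a given function. However, we cannot afford the linear number of gates needed to describe a point, and overwriting may map many functions to the same result. We avoid the first difficulty by letting the given circuit compute the new block, and the second one by choosing a block whose values can be guessed.

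**Lemma 3.** *Let $m\ge2$.*

*(a) If $J\ge\log|F_m(n,s)|+2$, there is a map $f\mapsto f'$ from $F_m(n,s)$ to the signposted functions in $F_m(n,s+2j+6)$ which is at most $2J$-to-one and satisfies $w(f')\ge w(f)$.*

*(b) For $j=1$ there is a map with these two properties from $F_m(n-1,s)$ to the signposted functions in $F_m(n,s+6)$.*

**Proof.** If the leading digit of $f$ is identically 0, we replace it by the constant 1, using one gate. Otherwise we leave $f$ unchanged. The result $\bar f$ has the same optimal points as $f$ and a maximum $\mu\ge2^{m-1}$. The map $f\mapsto\bar f$ is at most two-to-one.

Let $\varphi(v)$ arise from the value $v$ by replacing its two leading digits by $01$ if they equal those of $\mu$, and by $00$ otherwise. Then
$$\varphi(v)<\mu\ \text{ for all }v,\qquad\varphi(v)<\varphi(\mu)\ \text{ for all }v<\mu. \tag{4}$$

(a) We apply the first part of Lemma 1 to the class of all $\bar f$, without ignored points. Let $Q_{z'}$ be a block with the most optimal points of $f$. Since $|E(\bar f)|\le J-2$, there is some $z\ne z'$ with $Q_z\cap E(\bar f)=\emptyset$. Define
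$$f'(z,y)=\varphi(\bar f(z',y)),\qquad f'(x)=\bar f(x)\ \text{ for }x\notin Q_z.$$
By (4), $\mathrm{Opt}(f')=\mathrm{Opt}(f)\setminus Q_z$ and $f'$ is signposted. In particular, $w(f')\ge w(f)$.

Given $f'$ and $z$, we recover $\bar f$ by walking through the guessing tree, following the guess in $Q_z$ and $f'$ elsewhere. Hence the map is at most $2J$-to-one.

A circuit for $f'$ computes $e=[x\in Q_z]$ with at most $j$ gates. With $j$ further gates it replaces the prefix of $x$ by $z'$ if $e=1$. The result is fed into the circuit for $\bar f$. Its leading digits $t_1,t_2$ are replaced by
$$t_1\wedge\bar e\qquad\text{and}\qquad(t_2\wedge\bar e)\vee\bigl(e\wedge[t_1t_2\text{ are the leading digits of }\mu]\bigr).$$
This takes five gates, and the other digits need none.

(b) Let $f'(1,y)=\bar f(y)$ and $f'(0,y)=\varphi(\bar f(y))$. This function determines $\bar f$, is signposted by (4), and has as many optimal points as $f$ in a larger search space. Here $e$ is a negated input and no prefix has to be replaced, so six additional gates suffice. □

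**Theorem 1 (Free Appetizer Theorem).** *For each $C\ge1$ there is a constant $C'$ such that the following holds for each fixed $0<\varepsilon<1$.*

*(a) Let $n$ be large enough, $n\le S\le n^C$, and $2\le m\le S$. There are $j$ and $\pi$, depending only on $n$, $S$, and $\varepsilon$, such that for all but a fraction $\varepsilon$ of the integers $s$ with $S<s\le2S$ the class $F=F_m(n,s)$ satisfies*
$$r_F(H_{j,\pi})\le\bigl(1-2^{-C'(\log n)^2/\varepsilon}\bigr)\,w(F).$$

*(b) Let $\nu$ be large enough, $\nu\le S\le C\nu$, and $2\le m\le S$. There is some $\pi$ such that for all but a fraction $\varepsilon$ of the pairs $(n,s)$ with $\nu<n\le2\nu$ and $S<s\le2S$ the class $F=F_m(n,s)$ satisfies*
$$r_F(H_{1,\pi})\le\bigl(1-n^{-C'/\varepsilon}\bigr)\,w(F).$$

**Proof.** Let $U(n,s)=|F_m(n,s)|$, let $W(n,s)$ be the sum of $w(f)$ over this class, and let $\Phi=\log U+\log W$. Both $U$ and $W$ are non-decreasing in $s$. Since $1\le w(f)\le N$, and by counting circuits,
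$$0\le\Phi(n,s)\le2\log U(n,s)+n,\qquad U(n,s)\le\bigl(16(n+s)^2\bigr)^s(n+s)^m. \tag{5}$$

(a) For $s\le2S$ we have $\log U(n,s)\le h:=8S+5S\log(3S)$. Let $j$ be minimal with $2^j\ge h+2$ and let $c=2j+6=O(\log n)$. By telescoping,
$$\sum_{S<s\le2S}\bigl(\Phi(n,s)-\Phi(n,s-c)\bigr)\le c(2h+n).$$
All terms are non-negative. By Markov's inequality, all but $\varepsilon S$ of them are at most
$$\lambda:=\frac{c(2h+n)}{\varepsilon S}=O\bigl((\log n)^2/\varepsilon\bigr).$$
For such $s$, neither $U$ nor $W$ grows by more than the factor $2^\lambda$ between $s-c$ and $s$.

Let $F^*$ be the image of $F_m(n,s-c)$ under the map of Lemma 3(a). It satisfies the assumptions of Lemma 2 with $\rho=2^{-\lambda}/(2J)$. Both $\pi$ and $\pi\rho/(4J^3)$ are at least $2^{-O((\log n)^2/\varepsilon)}$. In particular, $\pi\ge1/N$ for large $n$, and the claim follows.

(b) Adding a dummy variable shows that $U$ and $W$ are also non-decreasing in $n$, because $(2N+1)/(2o+1)\ge(N+1)/(o+1)$ for $o\le N$. We write $\Phi(n,s)-\Phi(n-1,s-6)$ as
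$$\bigl(\Phi(n,s)-\Phi(n-1,s)\bigr)+\bigl(\Phi(n-1,s)-\Phi(n-1,s-6)\bigr).$$
The first term telescopes in $n$ and the second one in $s$. By (5), the average over all pairs is at most $\Phi(2\nu,2S)(1/\nu+6/S)=O(\log\nu)$. Now Markov's inequality, Lemma 3(b), and Lemma 2 apply as before, with $J=2$ and $\rho=\nu^{-O(1/\varepsilon)}$. □

The map of Lemma 3(a) preserves uniqueness of the optimum. For $S\ge2n$ all classes in the proof of (a) contain a function with a unique optimum. So the proof also applies to the subclass of $F_m(n,s)$ consisting of the functions with a unique optimum. There $w(F)=(N+1)/2$, and at least $2^{\,n-O(\log^2n)}$ evaluations are saved on average for most $s$.

## 4 Small Classes without an Appetizer

Small size alone does not guarantee an appetizer. The needle in a haystack functions and the trap functions form classes of $N$ simple functions on which every heuristic needs $(N+1)/2$ evaluations on average (see Droste, Jansen, and Wegener (2006)). The trap class is not even closed under permutations. Both are instances of the following scenario.

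**Scenario 2 (Planted Scenario).** *A background $g:A\to B$ is drawn from an arbitrary distribution. Independently, a point $a$ is drawn uniformly, and the value at $a$ is replaced by a new value larger than all others.*

Until it evaluates $a$, a heuristic behaves as it does on $g$. Hence its runtime is uniform on $\{1,\dots,N\}$, and an NFL theorem holds. We shall prove a converse.

Let every $f\in F$ have a unique optimal point $a(f)$. The runtime on $f$ depends only on the *profile* of $f$, i.e., on $a(f)$ and the values at all other points. Let $d(F)$ be the least total variation distance between the profile of a uniform $f\in F$ and the profile in a planted scenario. Since runtimes lie between 1 and $N$,
$$G(F)\le d(F)\,N.$$

For large classes no converse is possible. Consider all functions taking the value 2 once, the value 1 exactly $N/2$ times, and the value 0 elsewhere. This class is closed under permutations, so $G(F)=0$. But for each background at most $N/2+1$ choices of $a$ yield a profile from $F$, so $d(F)\ge1/2-1/N$. For small classes the situation is different.

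**Theorem 2 (Inverse NFL Theorem).** *Let every function in $F$ have a unique optimum.*

*(a) If $|F|\le2^h$ and $h\ge1$, then $G(F)\ge(d(F)N-18h)/(216h^2)$. In particular, $G(F)=0$ implies $d(F)\le18h/N$.*

*(b) If $|F|\le N^k$ and $k\ge1$, then*
$$G(F)\ge\frac{d(F)\,N}{864\,k^2}-kn\sqrt N.$$

**Proof.** Let $I(f)=\{a(f)\}$. We show that a guessing tree of type $(K,L)$ with $K\ge1$ implies
$$G(F)\ge\frac{d(F)N-18K}{216K^2}-L. \tag{6}$$
Then (a) follows from the first tree of Lemma 1. Part (b) follows from the second tree with $\theta=N^{-1/2}$, which has type $(2k,\,k\sqrt N\ln N)$.

Let $P(g,a)$ be the fraction of $f\in F$ with $\gamma(f)=g$ and $a(f)=a$, and let $P(g)=\sum_aP(g,a)$. Define
$$\sigma(g,a)=P(g,a)-\frac{P(g)}N,\qquad\chi(g,a)=[\sigma(g,a)>0],$$
$$\delta=\sum_{g,a}\sigma(g,a)\chi(g,a)=\frac12\sum_{g,a}|\sigma(g,a)|.$$
The pair $(\gamma(f),a(f))$ determines the profile of $f$, and the distribution $P(g)/N$ describes a planted scenario. Hence $d(F)\le\delta\le1$.

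The heuristic postpones a random set $R$, which contains each point independently with probability $q=1/(6K)$. It works in three phases.

1. It evaluates $A\setminus R$ in random order.
2. It walks through the tree. At sure nodes whose point lies in $R$ it follows the guess. At all other nodes it follows $f$, which takes at most $L$ new evaluations. Let $g'$ be the leaf reached.
3. It evaluates the points $x\in R$ with $\chi(g',x)=1$ in random order, and then the rest of $R$ in random order.

For a leaf $g$ let $\hat g$ be the result of the walk in Phase 2 with $g$ in place of $f$. It depends only on $g$ and $R$, and $\hat g=g$ whenever $R\cap E(g)=\emptyset$.

Fix $f$ and let $g=\gamma(f)$ and $a=a(f)$. If $a$ is not evaluated in the first two phases, then $g'=\hat g$. So in all cases the runtime is at most $L$ plus the position of $a$ in the order of $A$ given by Phases 1 and 3 with $\hat g$ in place of $g'$. In this order a point $b\ne a$ precedes $a$ with probability $\frac12-\frac{q^2}2\psi(g,a,b)$, where
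$$\psi(g,a,b)=\mathbb E\bigl(\chi(\hat g,a)-\chi(\hat g,b)\bigm|a,b\in R\bigr).$$
Summing over $b$ and averaging over $f$ gives
$$G(F)+L\ge\frac{q^2}2\sum_g\sum_{a\ne b}P(g,a)\psi(g,a,b)=\frac{q^2}2\sum_g\sum_{a\ne b}\sigma(g,a)\psi(g,a,b). \tag{7}$$
The equality holds because $\psi$ is antisymmetric in $a$ and $b$.

If $\psi$ is replaced by $\psi_0(g,a,b)=\chi(g,a)-\chi(g,b)$, the last double sum equals $N\delta$, since $\sum_a\sigma(g,a)=0$. Only leaves with $P(g)>0$ contribute. For them $|E(g)|\le K$, and therefore
$$|\psi(g,a,b)-\psi_0(g,a,b)|\le2\bigl(Kq+[a\in E(g)]+[b\in E(g)]\bigr).$$
By (1), $a\in E(g)$ implies $P(g,a)=0$ and thus $|\sigma(g,a)|=P(g)/N$. So the replacement changes the double sum by at most
$$2\delta\cdot2(NKq+K)+2N\sum_g|E(g)|\frac{P(g)}N\le\frac23N\delta+6K.$$
Inserting this into (7) yields $G(F)+L\ge(N\delta/3-6K)/(72K^2)$, which implies (6). □

Thus, for classes with unique optima and descriptions of polynomial length, the relative appetizer and the distance from planting agree up to a polynomial factor and an exponentially small error. In contrast to Section 3, the heuristic depends on the class, and only its number of evaluations is bounded.

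The same method gives a worst case result with an exact constant. Let $F$ be arbitrary. For $g:A\to B$ let $Z(g)$ be the set of points $a$ such that some $f\in F$ has the unique optimum $a$ and agrees with $g$ elsewhere. Choosing one such function for each $a\in Z(g)$ gives a *trap family* with background $g$. Let $\tau(F)=\max_g|Z(g)|$ be the largest size of a trap family. The *black box complexity* of $F$ is $\min_H\max_{f\in F}T(H,f)$.

**Theorem 3.** *Fix an integer $k\ge1$ and $0<\eta<1$. If $|F|\le N^{k+1-\eta}$ and $\tau(F)=o(N)$, the black box complexity of $F$ is at most*
$$\Bigl(\frac12-\frac1{(k+1)(k+2)}+o(1)\Bigr)N.$$

**Proof.** We apply Lemma 1 with $I(f)=\mathrm{Opt}(f)$ and $\theta=N^{-1+\eta/(2k+2)}$. The bound on the number of errors is less than $k+1$. Hence $|E(\gamma(f))|\le k$ for all $f\in F$, and $L=o(N)$. Let $\Delta=\bigl\lceil\sqrt{N(L+\tau(F)+1)}\bigr\rceil=o(N)$.

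The heuristic runs through $A$ in random order. After every $\Delta$ steps it performs Phase 2 of the previous proof, where $R$ is the set of points not yet reached in this order. It then evaluates all points of $Z(g')$. Altogether this takes at most $(N/\Delta)(L+\tau(F))\le\Delta$ additional evaluations.

If $f$ has at least two optimal points, the expected runtime is at most $(N+1)/3+\Delta$, which is small enough.

Otherwise let $X$ be the position of $a(f)$ in the random order. Let $Y$ be the last position of a point of $E(\gamma(f))$, and $Y=0$ if this set is empty. A walk started after step $Y$ ends in $\gamma(f)$ unless the optimum has been evaluated by then, and $a(f)\in Z(\gamma(f))$. So the runtime is at most $\min\{X,Y\}+2\Delta$.

Let $e=|E(\gamma(f))|\le k$. By (1), we are considering $e+1$ different points. The optimum is the last of them with probability $1/(e+1)$, and in this case $X-Y$ has the expectation $(N+1)/(e+2)$. Hence
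$$\mathbb E\min\{X,Y\}=\frac{N+1}2-\frac{N+1}{(e+1)(e+2)},$$
and the claim follows. □

For $k=1,2,3$ the constants are $1/3$, $5/12$, and $9/20$. For example, classes of at most $N^{1.99}$ functions with black box complexity at least $0.34N$ must contain trap families of size $\Omega(N)$.

## 5 Simple Functions Which Give Their Hints Late

We now show that the factor $k^{-2}$ in Theorem 2 and the constant in Theorem 3 are optimal. The idea is that of additive secret sharing. There are $k$ small needles which together almost determine the optimum, while fewer of them are useless. To make this work against adaptive heuristics, we use a set of small bias in the sense of Naor and Naor (1993).

**Theorem 4.** *For all integers $1\le k<M\le N$ there is a class $F$ of at most $MN^k$ functions, each with a unique optimum and circuit size at most $(k+1)n$, such that $\tau(F)\le M+k+1$, $d(F)\ge1-(M+k+1)/N$, and*
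$$G(F)\le\frac N{(k+1)(k+2)}+2N\sqrt{\frac nM}+\frac{kN}M+1.$$

**Proof.** Let $\beta=2\sqrt{n/M}$. For $D\subseteq A$ of size $M$ let $\hat D(u)=M^{-1}\sum_{x\in D}(-1)^{u\cdot x}$. If $D$ is random and $u\ne0$, the inequality of Hoeffding (1963) for sampling without replacement gives
$$\Pr\bigl(|\hat D(u)|>\beta\bigr)\le2e^{-M\beta^2/2}=2e^{-2n}<1/N.$$
So we can fix $D$ with $|\hat D(u)|\le\beta$ for all $u\ne0$.

For $b=(b_0,\dots,b_k)\in A^{k+1}$ let
$$f_b(x)=\sum_{i=0}^k2^i\,[x=b_i].$$
Its unique optimum is $b_k$, and each digit needs fewer than $n$ gates. Let $F^+$ contain all $f_b$ with $b_0\oplus\dots\oplus b_k\in D$. Let $F$ be the subclass where $b_k$ differs from all other $b_i$. It lacks at most a fraction $k/M$ of $F^+$.

If $Z(g)\ne\emptyset$, then $g$ is non-zero on at most $k+1$ points. Let $a\in Z(g)$ with $g(a)=0$ be witnessed by $f_b\in F$. Then $g(x)=\sum_{i<k}2^i[x=b_i]$. So $g$ determines $b_0,\dots,b_{k-1}$, which leaves at most $M$ choices for $a$. This proves the bound on $\tau(F)$. A planted scenario produces a profile from $F$ with probability at most $\tau(F)/N$, which proves the bound on $d(F)$.

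For the bound on $G(F)$ it suffices to consider a deterministic heuristic, which we let run for $N$ steps. Let $P$ be the uniform distribution on $F^+$, and let $P_0$ be the uniform distribution on all $f_b$. The times at which $b_0,\dots,b_k$ are evaluated determine all answers, hence all queries, and hence $b$. So the map from $b$ to these times is a bijection onto $\{1,\dots,N\}^{k+1}$. Under $P_0$ the times are therefore independent and uniform.

Fix $0\le t<N$ and let $\kappa=1-t/N$. Let $I_t$ be the set of indices $i$ such that $b_i$ is evaluated within $t$ steps. Consider a proper subset $I$ of $\{0,\dots,k-1\}$. The points $b_i$, $i\in I$, are independent and uniform under both distributions, and we condition on them. Let $T$ be the set of the first $t$ points evaluated on the function $\sum_{i\in I}2^i[x=b_i]$. Then $I_t=I$ if and only if $b_i\in T$ for all $i\in I$ and $b_i\notin T$ for the $\ell\ge2$ other indices.

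Under $P_0$ the last condition has probability $\kappa^\ell$. Under $P$ the density of these $\ell$ points with respect to the uniform distribution is
$$\frac NM\,[b_0\oplus\dots\oplus b_k\in D]=\sum_u\hat D(u)\prod_{i=0}^k(-1)^{u\cdot b_i}.$$
Let $c_u=N^{-1}\sum_{x\notin T}(-1)^{u\cdot x}$. Then $c_0=\kappa$, $|c_u|\le\kappa$, and $\sum_uc_u^2=\kappa$ by Parseval's identity. So under $P$ the condition has probability at least
$$\kappa^\ell-\beta\sum_{u\ne0}|c_u|^\ell\ge\kappa^\ell(1-\beta/\kappa).$$
Hence $P(I_t=I)\ge(1-\beta/\kappa)P_0(I_t=I)$. Summing over all proper subsets $I$ gives
$$P(\text{runtime}>t)\ge(1-\beta/\kappa)\,\kappa\bigl(1-(t/N)^k\bigr)\ge\kappa-\kappa(t/N)^k-\beta.$$

We sum over $t$. The function $(1-x)x^k$ on $[0,1]$ is unimodal, is bounded by 1, and has the integral $1/((k+1)(k+2))$. Thus the average runtime on $F^+$ is at least
$$\frac{N+1}2-\frac N{(k+1)(k+2)}-1-\beta N.$$
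Passing from $F^+$ to $F$ changes the average by at most $kN/M$. □

**Corollary 1.** *(a) For integers $1\le k\le n^{O(1)}$ there are classes of at most $N^{k+1}$ functions with unique optima, $d(F)=1-o(1)$, and $G(F)=O(N/k^2)$.*

*(b) For fixed $k$ the bound of Theorem 3 is attained, up to $o(N)$, by classes of at most $n^2N^k$ functions of linear circuit size.*

**Proof.** We choose $M=\lceil\sqrt N\rceil$ for (a) and $M=n^2$ for (b). For (b) we use that the black box complexity is at least $w(F)-G(F)$. □

## 6 Conclusions

The size restricted scenario can be analyzed without knowing its typical functions. With at least two output bits and for most polynomial size bounds, a small modification of random search saves an inverse quasipolynomial fraction of the average runtime. For most pairs of dimension and linear size bound, it saves an inverse polynomial fraction. Our proof does not cover one output bit or the exceptional size bounds. It also gives no upper bound, so the true appetizer of this scenario may be much larger.

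For arbitrary classes with short descriptions and unique optima, the appetizer is governed by the distance from a planted scenario, and the quadratic loss in the description length is unavoidable. Planting an optimum, which is the idea behind the ANFL theorem and the trap functions, is therefore essentially the only source of NFL theorems for the runtime on such classes.
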